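# Sharp excitation thresholds for distributed online learning in stochastic large regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much excitation a network needs in order to estimate infinitely many regression parameters online from feedback data. The almost sure error bound of Gan and Liu grows with the working dimension, and its excitation hypothesis cannot hold when that dimension tends to infinity. We keep their recursion and change only the way the estimate is extracted from it. Under the same noise assumption, we prove a bound that contains theirs as a special case and becomes free of the working dimension when a summable envelope of the parameters is known. For bounded regressors, strong consistency follows once the information on every fixed set of parameters outgrows $\log^2t$ (geometric decay) or $t^{1/(2a)}$ (decay $q^{-a}$). Both orders are optimal: at any constant multiple of them, there is a feedback law with i.i.d. Gaussian noise under which no estimator is consistent. A second estimate adapts to unknown decay.

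## 1. Introduction

Infinite-order input–output models and basis expansions of unknown functions lead to regressions with infinitely many coefficients. In a network, each agent may observe only some directions of the parameter. Under feedback, the regressors are also dependent and non-stationary. A basic question is how fast the total information must grow for every agent to learn the parameter.

In finite dimensions, Lai and Wei [12] proved that least squares (LS) is strongly consistent when the smallest eigenvalue of the information matrix outgrows the logarithm of the largest. They also gave an example in which LS fails at the boundary. Xie, Zhang and Guo [15] extended the consistency theorem to networks. Single-agent models with infinitely many parameters were treated in [6, 10]. A distributed version, which reprocesses past data, was given in [9].

The closest work is that of Gan and Liu [8]. For a fully online distributed LS algorithm with working dimension $p_t$, their main theorem bounds the squared error by

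$$
O\left(\frac{p_t\log r_t+\text{accumulated truncation error}}{\lambda_{\min}(t)}+\gamma_t\right)\quad\text{a.s.},\tag{1.1}
$$

provided that $\lambda_{\min}(t)\to\infty$. Here $r_t$ is the regressor energy, $\gamma_t$ is a parameter tail, and $\lambda_{\min}(t)$ is the smallest eigenvalue of the network information matrix.

This bound has two limitations. First, $\lambda_{\min}(t)=1$ whenever a coordinate has just been added, so the hypothesis forces $p_t$ to be bounded. The estimate itself can diverge otherwise (Example 5.1). Second, for coefficients of size $q^{-a}$, the numerator obtained in [8] is $t^{1/(2a-1)}\log t$, and this exponent is not optimal. The bound of [9] leads to the same exponent.

The contributions of this paper are as follows.

- We replace $p_t\log r_t$ in (1.1) by a quantity that need not grow with $p_t$, and $\lambda_{\min}(t)$ by a larger quantity (Theorem 4.5). This gives strong consistency with $p_t\to\infty$, under a condition on each fixed set of coordinates (Corollary 4.6). The graph need not be balanced.
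- We give an estimate whose error bound depends on the actual decay of the parameter, although that decay is unknown to the agents (Theorem 4.7).
- We prove that no estimator, even a centralized one, can lower the excitation orders $\log^2t$ and $t^{1/(2a)}$ (Theorem 4.8).

Several ideas come from earlier work. The quadratic Lyapunov function and its determinant bound are from [12]. Exponential self-normalized inequalities with a log-determinant are known for light-tailed noise [1, 2]; here only a moment of order $\beta>2$ is available. Adaptation by a penalty and a union bound follows [3]. The lower bound uses a regressor that cancels the estimated effect of the others. This device goes back to the example in [12] and is related to the finite-dimensional lower bounds in [11, 13].

Section 2 formulates the problem and Section 3 describes the algorithm. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes.

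## 2. Problem Formulation

### 2.1. Matrix theory

We write $\langle U,V\rangle=\operatorname{tr}(U^\top V)$, $\|U\|^2=\langle U,U\rangle$ and $\|U\|_Q^2=\langle U,QU\rangle$. The $q$-th row of $U$ is $U^{[q]}$. Arrays of different sizes are padded with zeros. Constants in almost sure $O(\cdot)$ statements may depend on the sample path.

For $A>0$ we use Hadamard's inequality $\det A\le\prod_qA_{qq}$ and the inequality $(A^{-1})_{qq}\ge1/A_{qq}$. The next lemma is the standard consequence of the Sherman–Morrison formula.

**Lemma 2.1.** Let $A>0$, $A_+=A+xx^\top$, $\ell=x^\top A_+^{-1}x$ and $f=x^\top A^{-1}M$, where $x$ and $M$ are vectors. For every scalar $w$,

$$
\|M+xw\|^2_{A_+^{-1}}-\|M\|^2_{A^{-1}}=\ell w^2+2(1-\ell)fw-(1-\ell)f^2 .
$$

Moreover, $0\le\ell<1$ and $\ell\le-\log(1-\ell)=\log\det A_+-\log\det A$.

### 2.2. Communication topology

There are $n\ge2$ agents, linked by a row-stochastic matrix $\mathcal A=[a_{ij}]$. Agent $i$ receives messages from agent $j$ when $a_{ij}>0$. The entries of $\mathcal A^l$ are denoted by $a_{ij}^{(l)}$.

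### 2.3. System model

Agent $i$ observes

$$
y_{k+1,i}^\top=\phi_{k,i}^\top\Theta+w_{k+1,i}^\top,\qquad \sum_{q\ge1}\|\Theta^{[q]}\|<\infty,\tag{2.1}
$$

where $\phi_{k,i}\in\mathbb R^\infty$ and $\Theta\in\mathbb R^{\infty\times m}$.

Let $\{p_k\}$ be a deterministic nondecreasing sequence of positive integers. Let $\varphi_{k,i}$ and $\Theta(k)$ consist of the first $p_k$ rows of $\phi_{k,i}$ and $\Theta$. Put

$$
\epsilon_{k,i}^\top=\sum_{q>p_k}\phi_{k,i}^{[q]}\Theta^{[q]},\qquad 
\mathcal E_t=\sum_{i=1}^n\sum_{k=1}^t\|\epsilon_{k,i}\|^2,\qquad 
\gamma'_t=\sum_{q>p_t}\|\Theta^{[q]}\|^2 .
$$

## 3. Distributed estimation algorithm

The algorithm separates the accumulation of information from the computation of the estimate.

**Algorithm 1.** Start from $G_{0,i}=0$ and $B_{0,i}=0$.

*Step 1 (update and fusion).*

$$
G_{t,i}=\sum_ja_{ij}\big(G_{t-1,j}+\varphi_{t,j}\varphi_{t,j}^\top\big),\qquad 
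B_{t,i}=\sum_ja_{ij}\big(B_{t-1,j}+\varphi_{t,j}y_{t+1,j}^\top\big).
$$

Set $Q_{t,i}=I_{p_t}+G_{t,i}$ and $\rho_{t,i}=\max_q(Q_{t,i})_{qq}$.

*Step 2 (output).*

$$
\hat\Theta_{t,i}\in\arg\min_{U\in\mathbb R^{p_t\times m}}\Big\{\|U\|_{Q_{t,i}}^2-2\langle U,B_{t,i}\rangle+\Pi_{t,i}(U)\Big\}.
$$

With $\Pi_{t,i}=0$, this is the algorithm of [8] in information form, started at zero. We use two other penalties.

**Penalty A.** Fix positive weights $\omega_q$ and define

$$
\|U\|_\omega=\sup_q\frac{\|U^{[q]}\|}{\omega_q},\qquad H(p,\rho)=\sum_{q\le p}\log(1+\omega_q\sqrt\rho),\qquad H(t)=H(\infty,t).
$$

Take $\Pi_{t,i}(U)=h_{t,i}\|U\|_\omega^2$, where $h_{t,i}>0$ satisfies $H(p_t,\rho_{t,i})=O(h_{t,i})$ a.s. The local choice $h_{t,i}=H(p_t,\rho_{t,i})$ is always allowed.

**Penalty B.** Define

$$
U_q^*=\max_{l\ge q}\|U^{[l]}\|,\qquad \mathcal H_\rho(U)=\sum_q\log(1+\sqrt\rho\,U_q^*).
$$

Take $\Pi_{t,i}(U)=\kappa\mathcal H_{\rho_{t,i}}(U)$ with a constant $\kappa>0$.

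The function $\mathcal H_\rho$ is even and subadditive. By concavity, multiplying $\rho$ by $c\ge1$ multiplies $H$ and $\mathcal H_\rho$ by at most $\sqrt c$.

**Remark 3.1.** For a given $p_t$, the memory and communication requirements are those of [8], and no past data are stored. Step 2 is not fed back, so it is needed only when an estimate is requested. With Penalty A it is a strongly convex problem, which requires neither the noise level nor the size of $\Theta$. With Penalty B a minimizer exists, but the problem is not convex.

## 4. The Main results

We first bound the estimation error and then show that the resulting excitation condition is optimal.

### 4.1. Assumptions

**Assumption 4.1.** For a filtration $\{\mathcal F_k\}$, each $\varphi_{k,i}$ is $\mathcal F_k$-measurable and $\{w_{k,i},\mathcal F_k\}$ is a martingale difference sequence. For some $\beta>2$, $\sup_k\mathbb E[\|w_{k+1,i}\|^\beta\mid\mathcal F_k]<\infty$ a.s.

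**Assumption 4.2.** For some $D\ge1$, all entries of $\mathcal A^D$ are positive.

The first assumption is that of [8]. The second is the connectivity property used there, with $D$ the diameter [8, Remark 4.2].

Define the network information matrix

$$
\Gamma_t=I_{p_t}+\sum_{i=1}^n\sum_{k=1}^{t-D}\varphi_{k,i}\varphi_{k,i}^\top
$$

and, for $1\le s\le p_t$ and $h>0$, the excitation measures

$$
\lambda_s(t)=\max\{c:\Gamma_t\ge c\operatorname{diag}(I_s,0)\},\qquad 
\lambda_\omega(t,h)=\min_{v\in\mathbb R^{p_t},\,\|v\|=1}\{v^\top\Gamma_tv+h\|v\|_\omega^2\}.
$$

Thus $\lambda_s(t)$ is the information on the first $s$ coordinates when the others are unknown. Both measures are at least $\lambda_{\min}(\Gamma_t)$, which is the $\lambda_{\min}(t)$ of (1.1). Every $v$ satisfies $\|v\|^2\le v^\top\Gamma_tv/\lambda_s(t)+\|v\|_\omega^2\sum_{q>s}\omega_q^2$, so

$$
\frac{h}{\lambda_\omega(t,h)}\le\frac{h}{\lambda_s(t)}+\sum_{q>s}\omega_q^2 .\tag{4.1}
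$$

**Remark 4.1.** If $p_t>p_{t-1}$, every regressor appearing in $\Gamma_t$ has last coordinate zero. Hence $\lambda_{\min}(t)=1$ infinitely often whenever $p_t\to\infty$.

### 4.2. Key lemmas

Write $\Delta_{t,i}=\hat\Theta_{t,i}-\Theta(t)$ and

$$
S_{t,i}=\sum_j\sum_{k\le t}a_{ij}^{(t-k+1)}\varphi_{k,j}w_{k+1,j}^\top .
$$

We omit the subscripts $t,i$ when they are fixed.

**Lemma 4.1.** For either penalty,

$$
\tfrac12\|\Delta\|_Q^2+\Pi(\hat\Theta)\le\Pi(\Theta(t))+2\langle\Delta,S\rangle+2\mathcal E_t+2\|\Theta\|^2 .
$$

*Proof.* Iterating Step 1 gives $G=\sum_{j,k}a_{ij}^{(t-k+1)}\varphi_{k,j}\varphi_{k,j}^\top$ and $B=G\Theta(t)+S+Z$, where $Z=\sum_{j,k}a_{ij}^{(t-k+1)}\varphi_{k,j}\epsilon_{k,j}^\top$. Comparing the objective at $\hat\Theta$ and at $\Theta(t)$ yields

$$
\|\Delta\|_Q^2+\Pi(\hat\Theta)\le\Pi(\Theta(t))+2\langle\Delta,S+Z-\Theta(t)\rangle .
$$

By the Cauchy–Schwarz inequality,

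$$
|\langle\Delta,Z-\Theta(t)\rangle|\le\|\Delta\|_G\,\mathcal E_t^{1/2}+\|\Delta\|\|\Theta\|\le\|\Delta\|_Q(\mathcal E_t+\|\Theta\|^2)^{1/2}.
$$

The inequality $2xy\le x^2/2+2y^2$ finishes the proof. ∎

The process $S_{t,i}$ need not be a martingale, so we split it into martingales. A *stream* is specified by an agent $j$, a residue class modulo $D$ and an output coordinate. Its regressor $x_k$ equals $\varphi_{k,j}$ on that residue class and zero elsewhere. Its noise $w_{k+1}$ is the chosen coordinate of $w_{k+1,j}$. For each of the $mnD$ streams, put

$$
F_k=\sum_{l\le k}x_lx_l^\top,\qquad M_k=\sum_{l\le k}x_lw_{l+1},\qquad \varrho_k=1+\max_q(F_k)_{qq}.
$$

**Lemma 4.2.** Under Assumption 4.2 there are constants $\underline a\in(0,1]$ and $\bar a<\infty$, depending only on $\mathcal A,D,m$, with the following properties. First, $Q_{t,i}\ge\underline a\,\Gamma_t$. Second, for every $t,i$ and $U\in\mathbb R^{p_t\times m}$, there are a stream, a column $v$ of $U$ and a time $0\le k\le t$ such that

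$$
|\langle U,S_{t,i}\rangle|\le\bar a\,|v^\top M_k|,\qquad \underline aF_k\le G_{t,i},\qquad \underline a\varrho_k\le\rho_{t,i}.
$$

*Proof.* Let $\underline a$ be the smallest positive entry of $\mathcal A,\dots,\mathcal A^D$. For $l\ge D$, the identity $\mathcal A^l=\mathcal A^{l-D}\mathcal A^D$ shows that every entry of $\mathcal A^l$ is at least $\underline a$. This proves the first claim.

The powers of a primitive stochastic matrix converge geometrically. Hence

$$
C=1+\max_{i,j}\sum_{l\ge1}|a_{ij}^{(l+1)}-a_{ij}^{(l)}|<\infty .
$$

The quantity $\langle U,S_{t,i}\rangle$ is a sum over streams of terms $\sum_kc_kv^\top x_kw_{k+1}$, where $c_k=a_{ij}^{(t-k+1)}$.

Among the times $k\le t$ of one residue class, all but possibly the last have $c_k\ge\underline a$. The last has $c_k=0$ or $c_k\ge\underline a$. Let $k^*$ be the last of these times with $c_k>0$, or $0$ if there is none. Then $\underline aF_k\le G_{t,i}$, and hence $\underline a\varrho_k\le\rho_{t,i}$, for all $k\le k^*$.

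Summation by parts bounds the term of this stream by $C\max_{k\le k^*}|v^\top M_k|$. Choose the stream with the largest term and take $\bar a=mnDC$. ∎

The next lemma removes the factor $p_t$. Its proof uses a regularization that grows with the data, at a different speed in each coordinate.

**Lemma 4.3.** Under Assumption 4.1, almost surely there is $C<\infty$ such that, for every stream, every $t\ge1$ and every finitely supported $v$,

$$
|v^\top M_t|^2\le C\,H(p_t,\varrho_t)\big[v^\top F_tv+H(p_t,\varrho_t)\|v\|_\omega^2\big].
$$

*Proof.* Let $\mu_q(\rho)=\omega_q^{-2}\log(1+\omega_q\sqrt\rho)$ and $\Lambda(\rho)=\operatorname{diag}(\mu_q(\rho))$. Put

$$
V_k=M_k^\top(\Lambda(\varrho_k)+F_k)^{-1}M_k .
$$

Define $\ell_k$ and $f_k$ by Lemma 2.1 with $A=\Lambda(\varrho_k)+F_{k-1}$, $x=x_k$ and $M=M_{k-1}$. They are $\mathcal F_k$-measurable. Since $\Lambda$ is diagonal, $V_k,\ell_k,f_k$ do not depend on the ambient dimension $p\ge p_k$. Since $\Lambda(\varrho_k)\ge\Lambda(\varrho_{k-1})$,

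$$
V_t\le\sum_{k\le t}\big[\ell_kw_{k+1}^2+2(1-\ell_k)f_kw_{k+1}-(1-\ell_k)f_k^2\big].
$$

We use the following consequence of [5, Theorem 2.8]. If $\xi_k$ is a martingale difference sequence with $\sup_k\mathbb E[|\xi_{k+1}|^\tau\mid\mathcal F_k]<\infty$ a.s. for some $\tau\in(1,2]$, and $g_k$ is adapted, then

$$
\sum_{k\le t}g_k\xi_{k+1}=O(1)+o\Big(\sum_{k\le t}|g_k|^\tau\Big)\quad\text{a.s.}
$$

Apply it to $w_{k+1}$ with $g_k=(1-\ell_k)f_k$ and $\tau=2$. Apply it also to $w_{k+1}^2-\mathbb E[w_{k+1}^2\mid\mathcal F_k]$ with $g_k=\ell_k$ and $\tau=\min(\beta/2,2)$. This gives

$$
V_t=O\Big(1+\sum_{k\le t}\ell_k\Big)\quad\text{a.s.}\tag{4.2}
$$

To bound the sum, work in dimension $p_t$ and define

$$
\psi(F,\rho)=\log\det(\Lambda(\rho)+F)-\sum_q\log(\mu_q(\rho)+\rho)+\sum_q\int_0^\rho\frac{du}{\mu_q(u)+u}.
$$

For $F\ge0$ and positive $\rho\ge\max_qF_{qq}$,

$$
\partial_\rho\psi=\sum_q\mu_q'(\rho)\Big\{[(\Lambda(\rho)+F)^{-1}]_{qq}-\frac1{\mu_q(\rho)+\rho}\Big\}\ge0 .
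$$

Consequently, by Lemma 2.1,

$$
\ell_k\le\psi(F_k,\varrho_k)-\psi(F_{k-1},\varrho_k)\le\psi(F_k,\varrho_k)-\psi(F_{k-1},\varrho_{k-1}).
$$

Also $\psi(0,1)\ge\psi(0,0+)=0$. Sum over $k$, apply Hadamard's inequality, and substitute $z=\omega_q\sqrt u$:

$$
\sum_{k\le t}\ell_k\le\sum_{q\le p_t}\int_0^{\omega_q\sqrt{\varrho_t}}\frac{2z\,dz}{\log(1+z)+z^2}\le3H(p_t,\varrho_t).
$$

For the last step, $\log(1+z)\ge z/(1+z)$ bounds the integrand by $2(1+z)/(1+z+z^2)\le3/(1+z)$.

Since $H(p_t,\varrho_t)\ge\log(1+\omega_1)$, (4.2) gives $V_t=O(H(p_t,\varrho_t))$. Finally,

$$
|v^\top M_t|^2\le V_t\Big[v^\top F_tv+\sum_{q\le p_t}\mu_q(\varrho_t)v_q^2\Big],
$$

and the last sum is at most $H(p_t,\varrho_t)\|v\|_\omega^2$. ∎

For Penalty B we need a bound that holds for all decay profiles at once.

**Lemma 4.4.** Suppose that Assumption 4.1 holds and that $\mathbb E[\|w_{k+1,i}\|^2\mid\mathcal F_k]\le\sigma^2$ for a constant $\sigma>0$. Fix $\nu>(\beta+2)/(\beta-2)$. Almost surely there is $h_0<\infty$ such that, for every stream,

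$$
|v^\top M_t|\le50\sigma\sqrt{h\,(v^\top F_tv+h)}
$$

whenever $R\ge\varrho_t$, $p\ge p_t$, $v\in\mathbb R^p$ and $h\ge\max\{h_0,\mathcal H_R(v),\log_2^\nu(pR)\}$.

*Proof.* Fix a stream. We may assume $\mathbb E[|w_{k+1}|^\beta\mid\mathcal F_k]\le K$ for a constant $K$. Indeed, multiply $w_{k+1}$ by the indicator of this event; almost every path is unchanged for some integer $K$.

*(1) A finite family of regularizations.* Let $h=2^j$, $L=\lceil h^{1/\nu}\rceil$ and $R\in\{1,2,4,\dots,2^L\}$. Replace $x_k$ by zero once $\varrho_k>R$ or $p_k>2^L$. This preserves adaptedness.

A *profile* is a nonincreasing sequence $(u_q)_{q\le2^L}$ such that:

- it is constant on each block $2^d\le q<2^{d+1}$;
- its values are integer powers of two, not smaller than $2^{-L}$;
- $\sum_qu_q\le5h$.

There are $L+1$ blocks and at most $L+j+3$ values, so there are at most $2^{2L+j+3}$ profiles.

Put $\Lambda^u=\operatorname{diag}(R/(e^{2u_q}-1))$ and $V_t(u)=M_t^\top(\Lambda^u+F_t)^{-1}M_t$. The increments of $V_t(u)$ are given by Lemma 2.1, and Hadamard's inequality yields

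$$
\sum_k\ell_k\le2\sum_qu_q\le10h .
$$

Every profile is dominated by $\bar u_q=5h/q$. For $\bar u$, the same calculation gives $\sum_k\ell_k\le10h(L+1)$.

*(2) A uniform bound over the family.* By the choice of $\nu$, there is $\chi$ with

$$
\frac{2}{\nu(\beta-2)}<\chi<\frac{\nu-1}{2\nu}.
$$

Put $b=h^\chi$. Write $w=w'+w''$, where $w'$ is $w\mathbb I_{\{|w|\le b\}}$ minus its conditional mean. Then $|w'|\le2b$, and the conditional variances of $w'$ and $w''$ are at most $\sigma^2$ and $Kb^{2-\beta}$. Define $V'$ and $V''$ from these two noises. Then

$$
V_t(u)\le2V_t'(u)+2V_t''(\bar u).
$$

Let $\theta=1/(16b^2)$. The inequality $e^z\le1+2z$ on $[0,1]$ and Hoeffding's lemma give, conditionally on $\mathcal F_k$,

$$
\mathbb Ee^{2\theta\ell_kw'^2}\le e^{4\theta\sigma^2\ell_k},\qquad \mathbb Ee^{4\theta(1-\ell_k)f_kw'}\le e^{2\theta(1-\ell_k)f_k^2}.
$$

By the Cauchy–Schwarz inequality, $\exp\{\theta(V_t'(u)-2\sigma^2\sum_{k\le t}\ell_k)\}$ is a supermartingale. Therefore

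$$
\mathbb P\big(\sup_tV_t'(u)>21\sigma^2h\big)\le e^{-\theta\sigma^2h}.
$$

The conditional mean increment of $V''(\bar u)$ is at most $Kb^{2-\beta}\ell_k$. Optional stopping gives

$$
\mathbb P\big(\sup_tV_t''(\bar u)>\sigma^2h\big)\le10K\sigma^{-2}(L+1)b^{2-\beta}.
$$

Hence $V_t(u)\le44\sigma^2h$ for all $t,u,R$, outside an event of probability at most

$$
(L+1)2^{2L+j+3}e^{-\sigma^2h^{1-2\chi}/16}+10K\sigma^{-2}(L+1)^2h^{-\chi(\beta-2)}.
$$

This is summable in $j$, so almost surely the bound holds for all large $j$.

*(3) Choice of a profile.* Suppose that $v\in\mathbb R^{2^L}$ and $\mathcal H_R(v)\le h$. Put $g_q=\log(1+\sqrt R\,v_q^*)$. On the block starting at $2^d$, let $u_q$ be the smallest power of two that is at least $\max(g_{2^d},2^{-L})$.

Since $\sum_d2^dg_{2^d}\le2h$, we have $\sum_qu_q\le4h+1$, so $u$ is a profile. Moreover,

$$
v^\top\Lambda^uv\le\sum_q\frac{(e^{u_q}-1)^2}{e^{2u_q}-1}=\sum_q\tanh\frac{u_q}2\le3h .
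$$

Thus $|v^\top M_t|^2\le44\sigma^2h(v^\top F_tv+3h)$.

For general $R$ and $h$, round $R$ and $2h$ up to powers of two. The rounded values satisfy the conditions of parts (1) and (3), and the stream is unchanged up to time $t$. The new $h$ is at most four times the old one, and $44\cdot4\cdot12<50^2$. ∎

### 4.3. Parameter convergence

**Theorem 4.5.** Consider model (2.1) and Algorithm 1 with Penalty A, for any positive weights and any $\{p_t\}$. Put

$$
N_{t,i}=h_{t,i}\big(1+\|\Theta(t)\|_\omega^2\big)+\mathcal E_t .
$$

Under Assumptions 4.1 and 4.2, and with no excitation condition, almost surely for every agent,

$$
\|\Delta_{t,i}\|_{\Gamma_t}^2+h_{t,i}\|\Delta_{t,i}\|_\omega^2=O(N_{t,i})\tag{4.3}
$$

and

$$
\|\hat\Theta_{t,i}-\Theta\|^2=O\left(\frac{N_{t,i}}{\lambda_\omega(t,h_{t,i})}+\gamma_t'\right).\tag{4.4}
$$

*Proof.* Let $h=h_{t,i}$ and $X=\|\Delta\|_Q^2+h\|\Delta\|_\omega^2$. Apply Lemma 4.2 with $U=\Delta$. If it gives $k=0$, then $\langle\Delta,S\rangle=0$. Otherwise,

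$$
H(p_k,\varrho_k)\le\underline a^{-1/2}H(p_t,\rho_{t,i})=O(h).
$$

In both cases Lemma 4.3 yields $|\langle\Delta,S\rangle|=O(\sqrt{hX})$.

Since $\frac12\|\Delta\|_\omega^2\le\|\hat\Theta\|_\omega^2+\|\Theta(t)\|_\omega^2$, Lemma 4.1 gives

$$
\tfrac12X\le2h\|\Theta(t)\|_\omega^2+O(\sqrt{hX})+2\mathcal E_t+2\|\Theta\|^2 .
$$

As $h$ is bounded away from zero, $X=O(N_{t,i})$. Now $Q\ge\underline a\Gamma_t$ proves (4.3).

Applying the definition of $\lambda_\omega$ to each column gives

$$
\lambda_\omega(t,h)\|\Delta\|^2\le\|\Delta\|_{\Gamma_t}^2+mh\|\Delta\|_\omega^2 .
$$

Since $\|\hat\Theta-\Theta\|^2=\|\Delta\|^2+\gamma_t'$, (4.4) follows. ∎

**Remark 4.2.** Take $\omega_q\equiv1$ and $h_{t,i}=H(p_t,\rho_{t,i})$. Then

$$
\rho_{t,i}\le r_t=1+\sum_{j}\sum_{k\le t}\|\varphi_{k,j}\|^2,\qquad \lambda_\omega\ge\lambda_{\min},\qquad \gamma_t'\le\gamma_t=\Big(\sum_{q>p_t}\|\Theta^{[q]}\|\Big)^2 .
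$$

So (4.4) gives (1.1) for the present estimate, without any knowledge of $\Theta$. The truncation errors in [8] are cut at $p_{k-1}$ instead of $p_k$. Under the hypothesis of (1.1), this changes only finitely many terms.

With summable weights, the working dimension disappears from the bound.

**Corollary 4.6.** In Theorem 4.5, suppose that $\sum_q\omega_q<\infty$, $\|\Theta\|_\omega<\infty$ and $\sup_{k,i,q}|\phi_{k,i}^{[q]}|<\infty$ a.s. Take $h_{t,i}=H(t)$ and any $\{p_t\}$ with

$$
\sum_{k\le t}\Big(\sum_{q>p_k}\omega_q\Big)^2=O(H(t)).\tag{4.5}
$$

Then

$$
\|\hat\Theta_{t,i}-\Theta\|^2=O\left(\min_{s\le p_t}\Big\{\frac{H(t)}{\lambda_s(t)}+\sum_{q>s}\omega_q^2\Big\}\right)\quad\text{a.s.}
$$

In particular, $\hat\Theta_{t,i}\to\Theta$ almost surely on the event that

$$
\lambda_s(t)/H(t)\to\infty\quad\text{for every fixed }s.\tag{4.6}
$$

*Proof.* Boundedness gives $\rho_{t,i}=O(t)$, so this $h_{t,i}$ is allowed. By (4.5), $N_{t,i}=O(H(t))$. The bound follows from (4.4), (4.1) and $\gamma_t'=O(\sum_{q>p_t}\omega_q^2)$.

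Since $H(t)=O(\sqrt t)$, condition (4.5) forces $p_t\to\infty$. Let $t\to\infty$ and then $s\to\infty$. ∎

**Remark 4.3.** For the two decay classes considered in [8], comparing the sum $H(t)$ with an integral gives the following.

| Decay $\omega_q$ | Condition in [8] | Condition (4.6), for each fixed $s$ | Sufficient for (4.5) |
|---|---|---|---|
| $\alpha^q$, $0<\alpha<1$ | $\log^2t=o(\lambda_{\min}(t))$ | $\log^2t=o(\lambda_s(t))$ | $p_t\ge\frac{\log t}{2\log(1/\alpha)}$ |
| $q^{-a}$, $a>1$ | $t^{1/(2a-1)}\log t=o(\lambda_{\min}(t))$ | $t^{1/(2a)}=o(\lambda_s(t))$ | $p_t\ge t^{\frac{2a-1}{4a(a-1)}}$ |

By Remark 4.1, the conditions in the second column never hold. In the polynomial case, the smaller exponent uses a larger working dimension than the $t^{1/(2a-1)}$ of [8].

The next theorem requires no weights.

**Theorem 4.7.** Let Assumption 4.2 and the hypotheses of Lemma 4.4 hold. There is $\kappa_0$, depending only on $\mathcal A,D,m,\sigma$, such that Algorithm 1 with Penalty B and $\kappa\ge\kappa_0$ has the following property. Let $N_t>0$ satisfy

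$$
\mathcal H_{\rho_{t,i}}(\Theta(t))+\log^\nu(2p_t\rho_{t,i})+\mathcal E_t=O(N_t)\quad\text{a.s.},
$$

and put $s_t=\min\{p_t,\lceil N_t\rceil\}$. Then

$$
\|\hat\Theta_{t,i}-\Theta\|^2=O\left(\frac{N_t}{\lambda_{s_t}(t)}+\gamma_t'\right)\quad\text{a.s.}
$$

*Proof.* Write $\rho=\rho_{t,i}$. Put $c=50\bar a/\sqrt{\underline a}$ and $\kappa_0=2\underline a^{-1/2}(\frac14+4c^2\sigma^2)$. Apply Lemmas 4.2 and 4.4 with

$$
p=p_t,\qquad R=\rho/\underline a,\qquad h=\underline a^{-1/2}\mathcal H_\rho(\Delta)+\log_2^\nu(p_tR)+h_0 .
$$

They give

$$
2|\langle\Delta,S\rangle|\le2c\sigma\sqrt{h(\|\Delta\|_Q^2+h)}\le\tfrac14\|\Delta\|_Q^2+(\tfrac14+4c^2\sigma^2)h .
$$

Combining this with Lemma 4.1 and $\mathcal H_\rho(\Delta)\le\mathcal H_\rho(\hat\Theta)+\mathcal H_\rho(\Theta(t))$, we obtain

$$
\tfrac14\|\Delta\|_Q^2+\tfrac\kappa2\mathcal H_\rho(\Delta)=O(N_t).
$$

The first $s_t$ rows therefore contribute $O(N_t/\lambda_{s_t}(t))$ to $\|\Delta\|^2$.

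The sequence $g_q=\log(1+\sqrt\rho\,\Delta_q^*)$ is nonincreasing and has sum $O(N_t)$. Hence $g_q=O(1)$ uniformly for $q>s_t$. For these $q$,

$$
\rho\|\Delta^{[q]}\|^2\le(e^{g_q}-1)^2=O(g_q).
$$

The remaining rows thus contribute $O(N_t/\rho)$. Finally, $\rho\ge Q_{11}\ge\underline a\lambda_{s_t}(t)$. ∎

**Remark 4.4.** Suppose that the regressors are bounded, that $\Theta$ belongs to a class in Remark 4.3, and that $p_t$ is polynomially bounded and satisfies (4.5). Then $N_t$ can be any positive multiple of $H(t)$. This holds for every $\beta>2$ in the polynomial case and for $\beta>6$ in the geometric case. The single choice $p_t=t$ covers every $\alpha$ and every $a\ge4/3$.

### 4.4. Optimality of the excitation condition

The limit in (4.6) cannot be replaced by any finite lower bound, even one that is uniform over a growing range of $s$.

**Theorem 4.8.** Let $\omega_q=\alpha^q$ with $0<\alpha<1$, or $\omega_q=q^{-a}$ with $a>1$. Let $p_k\ge2H(k)$ and let $C_*>0$ be arbitrary. Suppose that all noise coordinates are i.i.d. $N(0,1)$. There are a feedback law, not depending on $\Theta$, and a set $\mathcal T\subset\{\Theta:\|\Theta\|_\omega\le1\}$ such that:

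1. $|\phi_{k,i}^{[q]}|\le1$ and $\mathcal E_t=0$.
2. For every $\Theta\in\mathcal T$, almost surely for all large $t$, $\lambda_s(t)\ge C_*H(t)$ for all $s\le H(t)/3$.
3. No estimator based on the data of all agents converges in probability to $\Theta^{[1]}$ for every $\Theta\in\mathcal T$.

*Proof.* It suffices to take $m=1$ and to give nonzero regressors to one agent only. We omit its index.

*(1) Construction.* Choose $q_0\ge2$ so that $\delta=\sum_{q\ge q_0}\omega_q\le\omega_1$. Its value is fixed in part (4). Define a random parameter $\eta$ with independent coordinates:

- $\eta_1=\delta$;
- $\eta_q=0$ for $1<q<q_0$;
- $\eta_q$ is uniform on $[-\omega_q,\omega_q]$ for $q\ge q_0$.

Epoch $l$ consists of the times $2^l\le k<2^{l+1}$. Let $b_l$ be the smallest power of two that is at least $H(2^l)$. Choose $l_0$ with $q_0\le b_l\le2^l/4$ for all $l\ge l_0$. Before epoch $l_0$ the regressors vanish.

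Divide epoch $l\ge l_0$ into $J_l=2^l/b_l$ blocks of length $b_l$. In each block, let $z^{[1]},\dots,z^{[b_l]}$ be the columns of a Hadamard matrix, indexed by the times of the block. They are orthogonal and have entries $\pm1$. Set

$$
\phi_k^{[1]}=-\frac1\delta\sum_{q=2}^{b_l}\hat\eta_qz_k^{[q]},\qquad \phi_k^{[q]}=z_k^{[q]}\ \ (2\le q\le b_l),\qquad\phi_k^{[q]}=0\ \ (q>b_l).
$$

Here $\hat\eta_q=0$ for $1<q<q_0$. For $q\ge q_0$, $\hat\eta_q$ is the mean of the density proportional to

$$
e^{\zeta_qu-n_qu^2/2}\,\mathbb I_{\{|u|\le\omega_q\}},\qquad n_q=\sum(\phi_k^{[q]})^2,\quad \zeta_q=\sum\phi_k^{[q]}(y_{k+1}-\delta\phi_k^{[1]}),\tag{4.7}
$$

where the sums run over completed blocks. This defines a feedback law. Assertion 1 holds because $\sum_q|\hat\eta_q|\le\delta$ and $b_l\le2H(k)\le p_k$.

Let $\mathbb P_0$ be the law of the data for $\Theta=0$, and let $\mathbb Q$ be the law when $\Theta=\eta$ is drawn at random. By orthogonality, the posterior of $(\eta_q)_{q\ge q_0}$ at the start of a block is the product of the densities (4.7). Under $\mathbb Q$ we also have $\zeta_q=n_q\eta_q+\sum\phi_k^{[q]}w_{k+1}$. Hence the processes $\hat\eta_q$ are independent martingales.

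*(2) The laws $\mathbb P_0$ and $\mathbb Q$ are equivalent.* A density of the form (4.7) has variance at most $\omega_q^2$. Its variance is also at most $1/n_q$, because restricting a Gaussian law to an interval does not increase its variance [4].

Consider epoch $l>l_0$. If $q\le b_{l-1}$, then $n_q\ge2^{l-1}$. If $q>b_{l-1}$, then

$$
q>H(2^{l-1})\ge q\log(1+2^{(l-1)/2}\omega_q),
$$

so $\omega_q^2\le6\cdot2^{-l}$. In both cases the variance is at most $\tau=6\cdot2^{-l}$, whatever the value of $\zeta_q$.

Exponential tilting preserves the form (4.7), so the second derivative of its cumulant generating function is at most $\tau$. Thus $\xi_q=\eta_q-\hat\eta_q$ satisfies

$$
\mathbb E[e^{x\xi_q}\mid\text{past}]\le e^{\tau x^2/2}\qquad(x\in\mathbb R).\tag{4.8}
$$

In a block of length $b=b_l$, consider the coefficients $b^{-1/2}\sum_kz_k^{[q]}y_{k+1}$ for $q\le b$. Given the past, they are independent under both laws. They are standard normal under $\mathbb P_0$. Under $\mathbb Q$, those with $q\ge q_0$ are shifted by $\sqrt b\,\xi_q$.

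Let $\Xi$ be the conditional likelihood ratio of the block, and let $\xi_q'$ be a conditionally independent copy of $\xi_q$. For large $l$, with all expectations conditional on the past,

$$
\mathbb E_0\Xi^2=\prod_{q=q_0}^b\mathbb Ee^{b\xi_q\xi_q'}\le\prod_{q=q_0}^b\mathbb Ee^{b^2\tau\xi_q^2/2}\le(1-b^2\tau^2)^{-b/2}.
$$

The last step uses (4.8) and the identity $e^{x^2/2}=\mathbb Ee^{xZ}$ for $Z\sim N(0,1)$. Since $b_l^34^{-l}\to0$,

$$
\mathbb E_0(1-\sqrt\Xi)^2\le\mathbb E_0\Xi^2-1=O(b_l^34^{-l}),
$$

with a deterministic constant. The sum over all blocks is bounded by a constant, because $\sum_lb_l^22^{-l}<\infty$.

By the Kabanov–Liptser–Shiryaev criterion [14, Chapter VII, §6], two locally equivalent laws are equivalent if the sum of these conditional squared Hellinger distances is almost surely finite under both. Hence $\mathbb P_0\sim\mathbb Q$.

*(3) The posterior means fluctuate.* We work under $\mathbb Q$. Let $e_q(N)$ be the mean square error of $\hat\eta_q$ when $n_q=N$. By scaling, $Ne_q(N)=g(N\omega_q^2)$. Here $g(x)\le1$ is the expected posterior variance of a uniform variable on $[-\sqrt x,\sqrt x]$ observed in $N(0,1)$ noise.

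As $x\to\infty$, with probability tending to one the observation lies in this interval at distance at least $x^{1/4}$ from both ends. On that event the posterior variance tends to one uniformly. So $g(x)\to1$, and we fix $K>6$ with $g\ge0.99$ on $[K/2,\infty)$.

Call a pair $(q,l)$ *good* if $q\ge q_0$, $l>l_0$ and $2^l\omega_q^2\ge K$. By part (2), a good pair has $q\le b_{l-1}$. At the start of epoch $l$ we then have $n_q=x2^l$ with $x\in[1/2,1]$.

Let $\hat\eta_q^{(j)}$ be the value used in block $j$ of this epoch, and put

$$
W_{q,l}=\min_u\sum_{j=1}^{J_l}b_l(u-\hat\eta_q^{(j)})^2=\frac{b_l}{J_l}\sum_{j<j'}(\hat\eta_q^{(j)}-\hat\eta_q^{(j')})^2 .
$$

By the martingale property, the mean of each squared difference is the difference of the two mean square errors. For $j$ in the first quarter of the epoch and $j'$ in the last quarter, this gives

$$
\mathbb E(\hat\eta_q^{(j)}-\hat\eta_q^{(j')})^2\ge2^{-l}\Big(\frac{0.99}{x+1/4}-\frac1{x+3/4}\Big)\ge\frac{2^{-l}}5 .
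$$

There are $J_l^2/16$ such pairs, so $\mathbb EW_{q,l}\ge1/80$.

Also $W_{q,l}\le\sum_jb_l(\eta_q-\hat\eta_q^{(j)})^2$, and (4.8) gives $\mathbb E\xi_q^4=O(\tau^2)$. By Minkowski's inequality, $\mathbb EW_{q,l}^2\le C$ for an absolute constant $C$.

Let $T_L$ be the number of good pairs with $l\le L$. In the geometric case, $T_L\sim L^2/(4\log_2(1/\alpha))$. In the polynomial case, $T_L\ge(2^L/K)^{1/(2a)}-q_0$. In both cases $T_L\ge c_0H(2^L)$ for large $L$, where $c_0>0$ does not depend on $q_0$.

Let $X_q$ be the sum of $W_{q,l}$ over the good pairs with this $q$ and $l\le L$. The $X_q$ are independent and nonnegative, and

$$
\sum_q\mathbb EX_q\ge T_L/80,\qquad \sum_q\mathbb EX_q^2\le CLT_L .
$$

Apply Chernoff's bound with $e^{-z}\le1-z+z^2/2$ and $\theta=1/(160CL)$:

$$
\mathbb Q\Big(\sum_qX_q\le\frac{T_L}{160}\Big)\le\exp\Big(-\frac{\theta T_L}{160}+\frac{\theta^2CLT_L}2\Big)=e^{-cT_L/L},
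$$

where $c>0$. This is summable, since $T_L$ grows at least quadratically. With $c_1=c_0/160$, almost surely

$$
\sum_qX_q\ge c_1H(2^L)\quad\text{for all large }L.\tag{4.9}
$$

*(4) Excitation.* By orthogonality, for every $v$,

$$
A_L(v):=\sum_{k<2^{L+1}}(\phi_k^\top v)^2=\sum_{l=l_0}^L\sum_{j=1}^{J_l}\sum_{q=2}^{b_l}b_l\big(v_q-v_1\hat\eta_q^{(j)}/\delta\big)^2 .
$$

So (4.9) gives $A_L(v)\ge c_1H(2^L)v_1^2/\delta^2$. Epoch $L$ alone, together with $\sum_q\hat\eta_q^2\le\delta^2$, gives

$$
\sum_{q=2}^{b_L}v_q^2\le2^{1-L}A_L(v)+2v_1^2 .
$$

Since $H(2^L)=o(2^L)$, for large $L$ and all $v$,

$$
\sum_{q\le b_L}v_q^2\le\frac{4\delta^2}{c_1H(2^L)}A_L(v).
$$

For large $t$, the last epoch $L$ completed by time $t-D$ satisfies $2^L\ge t/5$. Hence $b_L\ge H(2^L)\ge H(t)/3$, and

$$
\lambda_s(t)\ge\frac{c_1}{12\delta^2}H(t)\qquad\text{for }s\le H(t)/3 .
$$

Fix $q_0$ so large that $c_1/(12\delta^2)\ge C_*$. The event in assertion 2 then has $\mathbb Q$-probability one.

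*(5) Conclusion.* Let $\mathcal T$ be the set of parameters with $\|\Theta\|_\omega\le1$ under which this event has probability one. It contains almost every $\eta$, and it contains $0$ by part (2).

Suppose that an estimator of $\Theta^{[1]}$ is consistent on $\mathcal T$. It tends to $0$ in $\mathbb P_0$-probability, and hence in $\mathbb Q$-probability. By dominated convergence over the prior, it also tends to $\delta>0$ in $\mathbb Q$-probability. This is a contradiction. ∎

## 5. Examples

**Example 5.1 (the unpenalized estimate can diverge).** Let $m=1$, $\Theta^{[q]}=\omega_q=2^{-q}$ and $p_t=\lceil\log^2(t+e)\rceil$, with i.i.d. $N(0,1)$ noise. At time $k$, all agents use the same coordinate vector as regressor. Its index is $p_k$ if $p_k>p_{k-1}$. Otherwise its index is $d+1$, where $2^d$ is the largest power of two dividing $k$.

The matrix $\Gamma_t$ is diagonal, and $\lambda_s(t)$ grows linearly for every fixed $s$. So the estimate of Corollary 4.6 is strongly consistent. At each expansion time, however, the newest coordinate of the estimate of [8] equals

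$$
\tfrac12\Big(\Theta^{[p_t]}+\sum_ja_{ij}w_{t+1,j}\Big).
$$

Its error is therefore almost surely unbounded.

**Example 5.2 (cooperation and rates).** Let $\omega_q=q^{-a}$ and $\|\Theta\|_\omega<\infty$, with $p_t$ as in Remark 4.3. During $2^l\le k<2^{l+1}$, let coordinate $q$ of agent $i$ follow column $q$ of a Hadamard matrix of order $2^l$, provided that $q\le\min(2^l,p_{2^l})$ and $q\equiv i\pmod n$. All other coordinates vanish, so no agent can identify $\Theta$ alone.

For large $t$, the last completed epoch gives $\lambda_s(t)\ge t/5$ for $s\le(t/5)^{1/(2a)}$. Corollary 4.6 yields

$$
\|\hat\Theta_{t,i}-\Theta\|^2=O\big(t^{-(2a-1)/(2a)}\big)\quad\text{a.s.}
$$

This is the order of the minimax risk for the same class in the Gaussian sequence model [7]. Even with $\lambda_{\min}(t)$ replaced by $t$, the rate stated in [8] would be $t^{-(2a-2)/(2a-1)}\log t$.

**Example 5.3 (ergodic regressors).** In Corollary 4.6, let the regressors be jointly stationary and ergodic. Assume only identifiability: $\sum_i\mathbb E(\phi_{1,i}^\top v)^2>0$ for every $v\ne0$ with $\|v\|_\omega<\infty$.

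The set $\{\|v\|_\omega\le1\}$ is compact in $\ell^1$, and the forms $t^{-1}\sum_i\sum_{k\le t-D}(\varphi_{k,i}^\top v)^2$ are equicontinuous on it. By the ergodic theorem, they almost surely converge to $\sum_i\mathbb E(\phi_{1,i}^\top v)^2$ on a countable dense set of finitely supported vectors, and hence uniformly.

By (4.3), $\|\Delta_{t,i}\|_\omega=O(1)$ and $\|\Delta_{t,i}\|_{\Gamma_t}^2=o(t)$. Every limit point of a column of $\Delta_{t,i}$ is therefore zero, so the estimate is strongly consistent.

## 6. Concluding Remarks

A convex output step makes the online recursion of [8] strongly consistent for infinitely many parameters and removes the working dimension from its error bound. For geometric and polynomial decay, the excitation needed under arbitrary feedback has exact order $\log^2t$ and $t^{1/(2a)}$, respectively. The lower bound concerns consistency in these two classes; it does not show that (4.4) is the best rate at every level of excitation. Other decay classes, a convex procedure that adapts to unknown decay, switching graphs and prediction regret are not treated here.
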